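# The Optimal Receptive Field of Flows on the Planar Grid for Gaussian Data with Local Covariance and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network computes each output from a neighborhood of a node, and the radius of this neighborhood limits the distributions it can generate. In their analysis of the invertible graph neural network (iGNN), Xu, Cheng and Xie consider Gaussian data whose covariance and precision matrices are both $v$-local, with condition number at most $\kappa$. They approximate the velocity of one normalizing flow to error $\varepsilon$ by filters of radius $O(v\sqrt\kappa\log(\kappa/\varepsilon))$. In this work, we determine the best radius over all flows on the planar grid. Every such field has an exact linear flow which, together with its inverse, has radius $O(v\kappa^{1/4})$. For $v\ge6$ and large $\kappa$, we construct a field for which this order is necessary, although it has no correlations beyond distance $v$. At radius $cv\kappa^{1/4}$, every generator, however nonlinear or wide, has total variation error tending to one as the grid grows. Every encoder of this radius whose bi-Lipschitz constant stays bounded has a likelihood gap proportional to the number of nodes. The geometry matters: radius $v$ suffices on a path, while on graphs of unbounded degree no fixed radius suffices for exact generation, even when $v=1$ and $\kappa=34$.

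## 1 Introduction

Generative models for graph data are commonly built from message-passing layers. If a network has $L$ blocks and each block reaches $r_0$ hops, then each output depends only on inputs within distance $Lr_0$. This radius, the receptive field, is a resource that additional width cannot replace. The present work asks how much of it a normalizing flow needs.

The question comes from the iGNN model of Xu, Cheng and Xie [1], which encodes graph data into Gaussian features by an invertible graph network. To analyze its expressiveness, they take $X\sim\mathcal N(0,\Sigma)$ and assume that *both* $\Sigma$ and $S=\Sigma^{-1}$ are within relative error $\delta$ of $v$-local matrices. For $\delta=0$, their Theorem 5.6 approximates the velocity of the Fokker–Planck flow to error $\varepsilon$ with filters of radius
$$O\big(v\sqrt\kappa\,\log(\kappa/\varepsilon)\big),$$
where $\kappa$ is the condition number. This is the radius of a single time step of one particular flow. A trained network may use any other flow, including a nonlinear one.

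It is not clear that any dependence on $\kappa$ is necessary. Lower bounds on receptive fields usually exhibit a dependence between distant nodes. Here, nodes more than $v$ apart are independent, and they are also conditionally independent given all other nodes. Comparing ranges of dependence therefore gives at most the bound $r\ge v/2$.

In this work, we show that a different obstruction appears in two dimensions, and that its scale is $v\kappa^{1/4}$. All results concern centered Gaussian fields with $\delta=0$. The contributions are as follows.

- On the planar grid, every such field has an exact invertible flow of total radius $O(v\kappa^{1/4})$. On grids of any fixed dimension, this order suffices for exact generation with additional latent variables (Theorem 4.1).

- For $v\ge6$ and large $\kappa$, an explicit field on the planar grid defeats every generator of radius $cv\kappa^{1/4}$. The total variation error tends to one exponentially fast in the number of nodes (Theorem 5.2).

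- On the same field, every encoder of that radius with a fixed bi-Lipschitz constant has excess negative log-likelihood proportional to the number of nodes. Its inverse may be nonlocal, as in iGNN (Theorem 5.3).

- On graphs of unbounded degree, the radius needed for exact generation is not bounded by any function of $v$ and $\kappa$ (Theorem 5.4).

*Notation.* We write $[n]=\{1,\dots,n\}$. The graph has $N$ nodes, each with one real feature, and $\mathcal B_r(i)$ is the ball of radius $r$ about node $i$. The grid $[n]^d$ has nearest-neighbor edges. A matrix $A$ is $r$-local if $A_{ij}=0$ for $j\notin\mathcal B_r(i)$. For a set of nodes $\Omega$, $x_\Omega$ is a subvector and $A_\Omega$ a principal submatrix. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 Background

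### 2.1 Related works

*Locality in generative models.* Gottwald et al. [2] prove that diffusion scores of smooth, strongly log-concave Markov fields are approximately local, with decay $(1-1/\kappa)^r$. Loukas [3] derives depth lower bounds for graph networks from distributed computing. Koehler, Mehta and Risteski [4] study depth and conditioning of flows without a graph constraint. Lower bounds for Gaussian sampling such as [5] count queries to an unknown matrix, whereas our models may depend on $\Sigma$ arbitrarily. We know of no earlier lower bound that grows with $\kappa$ and applies to all local generators when both $\Sigma$ and $S$ are local.

*Constraints on local generators.* Finite dependence does not imply that a process is a finite-range function of independent variables; see [6] and the history given there. Our starting point is the observation of Kela et al. [7] that independent latent variables force a semidefinite decomposition of the covariance. For encoders, we use the known fact that consistent marginals extend to a signed measure, cf. [8].

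*Sums of squares.* Positive quadratic matrix polynomials that are not sums of squares go back to Terpstra and Choi [9]. Parimala [10] found positive polynomial matrices with polynomial inverses that have no square polynomial factor. Degree lower bounds for sums of squares appear in [11, 12], and rescaling a polynomial that is not a sum of squares is a familiar way to obtain them. To get the sharp exponent, we need an example in which the matrix and its inverse are both quadratic. For upper bounds, the kernel method of [13, 14] gives radius $O(v\sqrt\kappa)$ when applied directly to $\Sigma$.

*Localized bases.* Banded matrices with banded inverses on a line were studied by Strang [15]. Sathe, Harper and Roy [16] construct compactly supported orthonormal bases in one dimension by Gram–Schmidt. Cutting the plane into strips is used for rapidly decaying bases in [17, 18]. We follow this plan in one step of the upper bound, using Halmos's block form of a projection [19] to make the cuts exact.

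### 2.2 Gaussian fields with local covariance and precision

**Assumption 1** (Local covariance and precision). The symmetric matrices $\Sigma$ and $S=\Sigma^{-1}$ are $v$-local for an integer $v\ge1$, and their spectra lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

This is Assumption 3 of [1] with $\delta=0$, so our hard examples satisfy that assumption for every $\delta\ge0$. We write $p$ for $\mathcal N(0,\Sigma)$ and for its density.

The exponent $1/4$ also occurs in [1], for the Benamou–Brenier flow, under the stronger hypothesis that $\Sigma^{1/2}$ and $S^{1/2}$ are local. When that hypothesis holds exactly, $S^{1/2}$ is already an exact flow of radius $v$. We assume nothing about square roots.

## 3 Methods

We define the local models, relate them to a convex cone, and construct the field used in the planar lower bounds. Proofs are given in Appendix A.

### 3.1 Local generators and local encoders

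**Definition 3.1** (Local models).

(i) An *$r$-local generator* is a random vector with entries $\hat X_i=G_i\big((H_j)_{j\in\mathcal B_r(i)}\big)$, where the $H_j$ are independent random elements of arbitrary spaces and the $G_i$ are measurable.

(ii) An *$r$-local encoder* is a bijection $F:\mathbb R^N\to\mathbb R^N$ such that $F_i(x)$ depends only on $x_{\mathcal B_r(i)}$. It is *$\Lambda$-bi-Lipschitz* if $F$ and $F^{-1}$ are $\Lambda$-Lipschitz. Its model distribution is $p_F=(F^{-1})_\#\mathcal N(0,I)$.

(iii) An *exact $r$-local flow* for $\Sigma$ is a square matrix $F$ such that $F\Sigma F^T=I$ and both $F$ and $F^{-1}$ are $r$-local.

An exact flow provides both an encoder and a generator with distribution $p$. The invertible sub-network of iGNN is an encoder with $r=Lr_0$. With one class and standard normal features, its population generative loss exceeds the entropy of $p$ by $\mathrm{KL}(p\|p_F)$.

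### 3.2 The cone of local covariances

For a set of nodes $\Omega$, let $\mathcal C_r(\Omega)$ consist of the finite sums of matrices $aa^T$, where each $a\in\mathbb R^\Omega$ is supported in some ball of radius $r$. We write $\mathcal C_r$ when $\Omega$ is the whole graph.

**Lemma 3.2** (Covariance decomposition, cf. [7]).

(i) The cone $\mathcal C_r(\Omega)$ is closed.

(ii) The covariance of every square-integrable $r$-local generator lies in $\mathcal C_r$. Conversely, if $\hat\Sigma\in\mathcal C_r$, then a linear $r$-local generator has distribution $\mathcal N(0,\hat\Sigma)$.

(iii) If $\hat\Sigma\in\mathcal C_r$ and $T$ is $s$-local, then $T\hat\Sigma T^T\in\mathcal C_{r+s}$.

### 3.3 A hard field on the planar grid

**Example 1.** Let $v\ge6$ and $\kappa\ge36$, and put
$$m=\lfloor v/2\rfloor-1\ge\max\{2,v/4\},\qquad M=(\kappa/36)^{1/4}.$$
A *site* is a point $x\in\{0,\dots,\lfloor n/m\rfloor-1\}^2$. Its four *channels* are the nodes $mx+\{1,2\}^2$ of $[n]^2$, in a fixed order. All remaining nodes carry independent standard normal variables.

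On functions of the sites, extended by zero, define
$$(D_jf)(x)=\tfrac M2\big(f(x+e_j)-f(x-e_j)\big),\qquad j=1,2.$$
These two matrices are skew-symmetric, commute, and have norm at most $M$. Set
$$\Delta=-D_1^2-D_2^2,\qquad Q_1=\sqrt2D_1+D_1^2-D_2^2,\qquad Q_2=\sqrt2D_2+2D_1D_2 .$$
The covariance of the four channels is
$$\Sigma=\begin{pmatrix}I+\Delta&Q^T\\ Q&I+\Delta\end{pmatrix},\qquad Q=\begin{pmatrix}Q_1&Q_2^T\\ Q_2&-Q_1^T\end{pmatrix},\tag{1}$$
where $I+\Delta$ acts on each channel separately.

**Lemma 3.3.** Example 1 satisfies Assumption 1. Its precision matrix is obtained by replacing $Q$ with $-Q$ in (1).

Replacing $D_j$ by $\mathrm i\xi_j$ in (1) gives a $4\times4$ Hermitian matrix $\sigma(\xi)$, quadratic in $\xi\in\mathbb R^2$. For $\xi=t(\cos\theta,\sin\theta)$,
$$\sigma(\xi)=I+t\sigma_1+2t^2\Pi,\qquad \sigma_1=\sqrt2\,\mathrm i\begin{pmatrix}0&-R^T\\ R&0\end{pmatrix},\qquad \Pi=\frac12\begin{pmatrix}I&-K\\-K&I\end{pmatrix},\tag{2}$$
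where
$$R=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad K=\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}.$$
The product $KR^T$ has angular frequency three, and this prevents an affine factorization.

**Lemma 3.4** (No affine factor). There is $\epsilon_0>0$ such that
$$\sup_{|\xi|\le1}\|L(\xi)^*L(\xi)-\sigma(\xi)\|\ge\epsilon_0$$
for every $L(\xi)=A_0+\xi_1A_1+\xi_2A_2$, where the $A_j$ are complex matrices with four columns and any common number of rows.

## 4 Theory: Exact local flows

**Theorem 4.1** (Exact generation on grids). Let $\Sigma$ satisfy Assumption 1 on $[n]^d$.

(i) If $d=1$, then $\Sigma$ has an exact $v$-local flow.

(ii) If $d=2$, then $\Sigma$ has an exact $Cv\kappa^{1/4}$-local flow.

(iii) For every $d$, some linear $C_dv\kappa^{1/4}$-local generator has distribution $p$. Here $C_d$ depends only on $d$.

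Part (i) is the classical banded Cholesky factorization and is included for comparison. Any exact flow satisfies $F^TF=S$, so it is $\kappa^{1/4}$-bi-Lipschitz. The flow in (ii) is a single residual block $x\mapsto x+(F-I)x$ whose spatial filter has node-dependent weights.

### 4.1 A decomposition at radius $v\kappa^{1/4}$

We first record the kernel method of [13, 14] in a form that does not need translation invariance.

**Lemma 4.2.** Let $Z$ be symmetric and $w$-local on $[n]^d$, for an integer $w\ge1$. If $I\preceq Z\preceq\beta I$, then $Z\in\mathcal C_r$ for some $r\le C_dw\sqrt\beta$.

Under Assumption 1, the matrix $Y=\Sigma+2I+S$ is $v$-local and has condition number at most $\sqrt\kappa$. A Chebyshev identity transfers the decomposition of a quadratic polynomial in $Y$ back to $\Sigma$ with no error.

**Proposition 4.3.** Under Assumption 1 on $[n]^d$, we have $\Sigma\in\mathcal C_r$ for some $r\le C_dv\kappa^{1/4}$.

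Together with Lemma 3.2(ii), this gives Theorem 4.1(iii).

### 4.2 From a generator to an invertible flow

This generator may use many more than $N$ latent variables. In the plane, the surplus can be removed at the cost of a constant factor in the radius.

**Lemma 4.4.** On $[n]^2$, let $\Sigma\in\mathcal C_r$ be positive definite, where $r\ge1$ is an integer. If $\Sigma$ and $S$ are $r$-local, then $\Sigma$ has an exact $Cr$-local flow.

Proposition 4.3 and Lemma 4.4 give Theorem 4.1(ii).

## 5 Theory: Lower bounds on the receptive field

In Sections 5.1–5.3, $\Sigma$ is the matrix of Example 1 and $N=n^2$.

### 5.1 Separation from the cone

Given $\epsilon>0$, put
$$r_*=\epsilon mM,\qquad \ell=\lceil M^2/\epsilon\rceil .$$
A *patch* is the set of channels of an $\ell\times\ell$ square of sites, none of which lies on the boundary of the array of sites.

**Proposition 5.1.** There is an absolute $\epsilon\in(0,1/3)$ with the following property. If $M\ge4/\epsilon$ and $\Omega$ is a patch, then no $\hat\Sigma\in\mathcal C_{r_*}(\Omega)$ satisfies
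$$-\epsilon(I+\Sigma_\Omega)\preceq\hat\Sigma-\Sigma_\Omega\preceq\epsilon(I+\Sigma_\Omega).\tag{3}$$

The idea is to examine frequencies of order $1/M$. At these frequencies, a factor whose range is much less than $M$ sites is nearly affine, which Lemma 3.4 forbids.

We fix this $\epsilon$ and set $\kappa_0=36(4/\epsilon)^4$. For $\kappa\ge\kappa_0$ we have $r_*\ge v$ and $r_*\ge\epsilon v\kappa^{1/4}/10$.

### 5.2 Nonlinear generators

**Theorem 5.2** (Lower bound for generators). There are absolute $c,C>0$ such that the following holds for $v\ge6$, $\kappa\ge\kappa_0$ and $n\ge Cv\sqrt\kappa$. Let $\hat X$ be an $r$-local generator with distribution $\hat p$, where $r\le cv\kappa^{1/4}$.

(i) If $\hat X$ is square-integrable, then $\|S^{1/2}\,\mathrm{Cov}(\hat X)\,S^{1/2}-I\|\ge c$.

(ii) Without any moment assumption,
$$\mathrm{TV}(p,\hat p)\ge1-2\exp\Big(-\frac{cN}{v^2\kappa^5}\Big).$$

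On a large grid, a constant factor in the radius thus separates exact generation from total variation error close to one.

*Remark 1* (Higher dimensions). For $d\ge3$, place Example 1 on the plane $[n]^2\times\{1\}^{d-2}$ and white noise elsewhere. Given an $r$-local generator, merge the latent variables that share their first two coordinates. Its restriction to the plane is then an $r$-local generator there. Theorem 5.2 therefore holds with $n^2$ in place of $N$, and Theorem 4.1(iii) is sharp for each fixed $d\ge2$.

### 5.3 Nonlinear encoders

In iGNN the local map runs from the data to the features. Its inverse can have unbounded range, so Theorem 5.2 does not apply. We use the precision matrix instead.

**Theorem 5.3** (Lower bound for encoders). There is an absolute $c>0$ such that, for all $v\ge6$, $\kappa\ge\kappa_0$ and $\Lambda\ge1$, there are $\eta>0$ and $n_0$, depending only on $(v,\kappa,\Lambda)$, with the following property. If $n\ge n_0$ and $r\le cv\kappa^{1/4}$, then every $\Lambda$-bi-Lipschitz $r$-local encoder satisfies
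$$\mathrm{TV}(p,p_F)\ge1-2e^{-\eta N},\qquad \mathrm{KL}(p\|p_F)\ge\eta N .$$

The threshold on the radius does not depend on $\Lambda$. Consider iGNN encoders with $L$ blocks of radius $r_0$, whose bi-Lipschitz constants stay bounded as the grid grows. Whatever their width or activation, their excess generative loss per node on Example 1 can tend to zero only if $Lr_0>cv\kappa^{1/4}$. By Theorem 4.1(ii), radius $Cv\kappa^{1/4}$ makes this excess exactly zero.

### 5.4 Comparison with general graphs

The approximation theorem of [1] holds on every graph. Exact generation has no such extension.

**Theorem 5.4** (No bound on general graphs). For every integer $r\ge1$, there are a finite connected graph and a matrix $\Sigma$ satisfying Assumption 1 with $v=1$ and $\kappa=34$, such that no $r$-local generator has covariance $\Sigma$.

The degrees of these graphs grow with $r$. The construction combines a sum-of-squares certificate for a spectral gap, in the spirit of [20], with a parity constraint that cannot be detected locally.

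## 6 Discussion

For Gaussian fields with local covariance and precision, the worst-case receptive field of a flow on the planar grid has order $v\kappa^{1/4}$. Allowing an arbitrary flow halves the exponent in the Fokker–Planck bound of [1] and removes the dependence on accuracy. Nonlinearity gives no further gain, either for generators or for encoders with bounded bi-Lipschitz constants.

Several questions are not settled here. The upper bounds require exact locality. The flow we construct need not share weights across nodes or have small transport cost, and for $d\ge3$ we construct only a generator. The gap $\eta$ in Theorem 5.3 is not explicit, and we do not know whether its dependence on $\Lambda$ can be removed. Finally, Theorem 5.4 does not decide whether a bound on the degree, together with $v$ and $\kappa$, bounds the radius of exact generation.

## Appendix A Proofs

### A.1 Proofs in Section 3

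**Proof of Lemma 3.2.** For (i), group the terms into one positive semidefinite matrix per ball. Each group is dominated by the whole sum. Along a convergent sequence of sums, all groups therefore converge along a subsequence.

For (ii), order the nodes and put
$$Z_j=\mathbb E[\hat X\mid H_1,\dots,H_j]-\mathbb E[\hat X\mid H_1,\dots,H_{j-1}].$$
By independence, $Z_j$ is supported in $\mathcal B_r(j)$. Martingale differences are orthogonal, so $\mathrm{Cov}(\hat X)=\sum_j\mathbb E Z_jZ_j^T\in\mathcal C_r$. Conversely, if $\hat\Sigma=\sum_a aa^T$, take $\hat X=\sum_a h_aa$ with independent standard normal $h_a$, and store $h_a$ at the center of a ball supporting $a$.

For (iii), if $a$ is supported in $\mathcal B_r(j)$, then $Ta$ is supported in $\mathcal B_{r+s}(j)$. ∎

**Proof of Lemma 3.3.** The blocks of $Q$ commute, and
$$Q_1^TQ_1+Q_2^TQ_2=(D_1^2-D_2^2)^2-2D_1^2+4D_1^2D_2^2-2D_2^2=\Delta^2+2\Delta .$$
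Hence $Q^TQ=QQ^T=(I+\Delta)^2-I$, which gives the formula for $S$.

Both matrices connect only sites at $\ell^1$-distance at most two, and so only nodes at distance at most $2m+2\le v$. On the channels, $\Sigma+S=2(I+\Delta)$ and $0\preceq\Delta\preceq2M^2I$. Every eigenvalue $\lambda$ of $\Sigma$ thus satisfies
$$2\le\lambda+\lambda^{-1}\le2+4M^2\le6M^2=\sqrt\kappa .$$
This forces $\lambda\in[\kappa^{-1/2},\kappa^{1/2}]$. ∎

**Proof of Lemma 3.4.** Suppose that $L_k^*L_k\to\sigma$ uniformly on the unit disc. Evaluating at $0,e_1,e_2$ shows that the coefficients of $L_k$ are bounded in norm. Their $12\times12$ Gram matrices have a convergent subsequence. Factoring the limit gives an affine $L$ with $L^*L=\sigma$. We show that this is impossible.

Put $A_\theta=A_1\cos\theta+A_2\sin\theta$ and $B=A_0^*A_\theta$, where $A_0$ is the constant term of $L$. Comparing powers of $t$ in (2) gives
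$$A_0^*A_0=I,\qquad B+B^*=\sigma_1,\qquad B^*B\preceq A_\theta^*A_\theta=2\Pi .$$
Since $\Pi$ is an orthogonal projection of rank two, $B(I-\Pi)=0$ and the Frobenius norm satisfies $\|B\|_F^2\le4$. The first fact gives $(I-\Pi)B^*=0$, so
$$(I-\Pi)B=(I-\Pi)\sigma_1 .$$
Because $\sigma_1^2=2I$, this matrix already has squared Frobenius norm $4$. Hence $\Pi B=0$ and $B=(I-\Pi)\sigma_1$. In particular,
$$B_{33}=-\tfrac{\mathrm i}{\sqrt2}(KR^T)_{11}=-\tfrac{\mathrm i}{\sqrt2}\cos3\theta\qquad\text{for all }\theta .$$
By its definition, $B$ is a linear combination of $\cos\theta$ and $\sin\theta$. This is a contradiction. ∎

### A.2 Proofs in Section 4

**Proof of Theorem 4.1(i).** The lower triangular Cholesky factor $L$ of $\Sigma$ is $v$-local. Its inverse is lower triangular and equals $L^TS$. The entry $\sum_{k\ge i}L_{ki}S_{kj}$ vanishes when $j<i-v$, so $F=L^{-1}$ is $v$-local too. ∎

**Proof of Lemma 4.2.** Assign node $i$ to the cell $z(i)=\lfloor i/w\rfloor\in\mathbb Z^d$. Write $Z=\sum_{h\in\{-1,0,1\}^d}Z_h$, where $Z_h$ retains the entries with $z(i)-z(j)=h$. Each $Z_h$ has at most one nonzero block in each block row and column, so $\|Z_h\|\le\beta$.

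For an integer $k\ge3$, let $\psi$ be the unit vector proportional to $\prod_a\sin(\pi x_a/k)$ on $\{0,\dots,k\}^d$ and zero elsewhere. For the above $h$,
$$\sum_x\psi(x)\psi(x+h)=\cos(\pi/k)^{|h|_1}.$$
Set $Z'=\sum_h\cos(\pi/k)^{-|h|_1}Z_h$. For $k=\lceil C_d\sqrt\beta\rceil$ with $C_d$ large enough,
$$\|Z'-Z\|\le3^d\beta\big(\cos(\pi/k)^{-d}-1\big)\le1,$$
so $Z'\succeq0$. With $\Psi_x=\mathrm{diag}_i\,\psi(z(i)-x)$, we have $Z=\sum_{x\in\mathbb Z^d}\Psi_xZ'\Psi_x$. Each term is positive semidefinite and supported on a set of diameter at most $dkw$. ∎

**Proof of Proposition 4.3.** Let $k$ be the least odd integer with $k\ge\pi\kappa^{1/4}$, and put
$$b=\frac{2}{\sin^2(\pi/2k)}\ge\frac{8k^2}{\pi^2}\ge8\sqrt\kappa .$$
Since $k$ is odd, $\sin k\theta/\sin\theta$ and $\cos k\theta/\cos\theta$ are polynomials of degree $(k-1)/2$ in $y=b\sin^2\theta$. The second vanishes at $\theta=\pi/2k$, where $y=2$. The identity $\sin^2k\theta+\cos^2k\theta=1$ therefore becomes
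$$1=y\,f(y)^2+(1-y/b)(y-2)^2g(y)^2\tag{A.1}$$
for real polynomials $f,g$ of degree at most $(k-1)/2$.

The matrix $Y=\Sigma+2I+S$ is $v$-local, has spectrum in $[4,4\sqrt\kappa]$, and satisfies
$$\Sigma Y=(I+\Sigma)^2,\qquad \Sigma(Y-2I)=I+\Sigma^2 .$$
Put $Z=(Y-2I)(I-Y/b)$. Substituting $Y$ in (A.1) and multiplying by $\Sigma$ gives
$$\Sigma=\big((I+\Sigma)f(Y)\big)^2+g(Y)\,Z\,g(Y)+\Sigma g(Y)\,Z\,g(Y)\Sigma .$$
The matrix $Z$ is $2v$-local and $I\preceq Z\preceq4\sqrt\kappa I$. By Lemma 4.2, $Z\in\mathcal C_r$ with $r\le C_dv\kappa^{1/4}$. The matrices $(I+\Sigma)f(Y)$, $g(Y)$ and $\Sigma g(Y)$ are symmetric and $kv$-local. Lemma 3.2(iii) finishes the proof. ∎

**Proof of Lemma 4.4.** Let $\mathcal H$ be $\mathbb R^N$ with inner product $\langle f,g\rangle=f^T\Sigma g$. Orthogonality and adjoints refer to this inner product, so $T^\dagger=ST^T\Sigma$. We call a matrix *local* if it is $O(r)$-local. Adjoints of local matrices are local.

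Node $i=(i_1,i_2)$ has column $i_1$ and height $i_2$. Let $\mathcal H_{\le t}$ consist of the vectors supported at heights at most $t$. We construct an orthonormal basis whose supports have diameter $O(r)$.

*Step 1: a soft cut.* Fix a column $q\le n-9r$. Write $\Sigma=\Sigma_-+\Sigma_+$, where $\Sigma_+$ collects the terms $aa^T$ whose balls are centered in columns greater than $q$. Both parts are positive semidefinite and $2r$-local. Thus $\phi=S\Sigma_+$ is self-adjoint and $3r$-local, $0\le\phi\le I$, and
$$\phi e_i=0\quad(i_1\le q-r),\qquad \phi e_i=e_i\quad(i_1>q+r).$$
Let $\Gamma=(\phi-\phi^2)^{1/2}$ and let $\mathcal K$ be its range. Then $\mathcal K$ is the orthogonal sum of the spaces
$$\mathcal K_t=\Gamma\mathcal H_{\le t}\ominus\Gamma\mathcal H_{\le t-1},\qquad t\in[n].$$
Since $\Gamma e_i=0$ unless $q-r<i_1\le q+r$, we have $\dim\mathcal K_t\le2r$. Although $\Gamma$ need not be local,
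$$\Gamma e_i\in\bigoplus_{i_2-5r\le t\le i_2}\mathcal K_t,\qquad \phi\mathcal K_t\subset\bigoplus_{|t'-t|\le3r}\mathcal K_{t'} .\tag{A.2}$$
The first relation holds because $\langle\Gamma e_i,\Gamma e_j\rangle=(\Sigma_+-\Sigma_+S\Sigma_+)_{ij}$ vanishes beyond distance $5r$. For the second, $\phi\mathcal K_t\subset\Gamma\phi\mathcal H_{\le t}\subset\Gamma\mathcal H_{\le t+3r}$ excludes $t'>t+3r$. Self-adjointness then excludes $t'<t-3r$.

*Step 2: an exact cut.* Partition the heights into intervals of length between $2r$ and $4r$. For each interval, take the rectangle formed by its lowest $r$ heights and the columns $q+r<i_1\le q+9r$. These rectangles are more than $r$ apart, so their coordinate subspaces are orthogonal. Each has dimension $8r^2$, which is at least the total dimension of the $\mathcal K_t$ over its interval.

There is therefore an isometry $J:\mathcal K\to\mathcal H$ that sends each $\mathcal K_t$ into the rectangle of its interval. Extend $J$ by zero on $\mathcal K^\perp$. Its range lies in $\ker(I-\phi)\subset\ker\Gamma=\mathcal K^\perp$. Define
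$$P=\phi+J\Gamma+\Gamma J^\dagger-J\phi J^\dagger .$$
On $\mathcal K\oplus J\mathcal K$, identified with $\mathcal K\oplus\mathcal K$, this operator is the orthogonal projection
$$\begin{pmatrix}\phi&\Gamma\\ \Gamma&I-\phi\end{pmatrix}.$$
The orthogonal complement is $\phi$-invariant and lies in $\ker\Gamma$. There, $P=\phi=\phi^2$. So $P$ is an orthogonal projection on $\mathcal H$.

By the first relation in (A.2), $J\Gamma$ is local, and hence so is $\Gamma J^\dagger$. The vector $J^\dagger e_i$ has a component in $\mathcal K_t$ only if $i$ is within distance $r$ of the rectangle containing $J\mathcal K_t$. By the second relation in (A.2), $J\phi J^\dagger$ is local as well. All three terms annihilate $e_i$ when $|i_1-q|>10r$. Consequently $P$ is $s$-local, where $s\ge10r$ is an absolute integer multiple of $r$, and
$$Pe_i=0\quad(i_1<q-s),\qquad Pe_i=e_i\quad(i_1>q+s).$$

*Step 3: strips.* Let $P_1,\dots,P_k$ be these projections for all columns $q_j=4sj\le n-9r$ with $j\ge1$. Put $P_0=I$ and $P_{k+1}=0$. The range of $P_{j+1}$ is supported in columns at least $q_j+2s$, so $P_jP_{j+1}=P_{j+1}$. The differences $P_j-P_{j+1}$ are thus mutually orthogonal $s$-local projections that sum to $I$. Each has its range supported in a vertical strip of width $O(r)$.

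*Step 4: Gram–Schmidt in a strip.* Let $E$ be one of these differences. Its range is the orthogonal sum of the spaces $E\mathcal H_{\le t}\ominus E\mathcal H_{\le t-1}$. A vector $f$ in the $t$-th space vanishes above height $t+s$. For $g\in\mathcal H_{\le t-1}$ we have $\langle f,g\rangle=\langle f,Eg\rangle=0$. So $\Sigma f$ vanishes below height $t$, and $f=S\Sigma f$ vanishes below height $t-r$.

Choose orthonormal bases of all these spaces and use them as the rows of $F$. Then $F\Sigma F^T=I$, and each row has support of diameter $O(r)$. Since $\det F\ne0$, the rows can be reordered so that every diagonal entry is nonzero. Then $F$ is local, and so is $F^{-1}=\Sigma F^T$. ∎

### A.3 Proofs in Section 5

**Proof of Proposition 5.1.** In this proof, implied constants are absolute and independent of $\epsilon$. Suppose that $\hat\Sigma=\sum_aaa^T\in\mathcal C_{r_*}(\Omega)$ satisfies (3). The matrices in (3) are real, so the inequalities also hold on complex vectors.

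For $\xi\in\mathbb R^2$, define an isometry $\Phi_\xi:\mathbb C^4\to\mathbb C^\Omega$ by $(\Phi_\xi u)(x)=\ell^{-1}e^{\mathrm i\xi\cdot x/M}u$. The $4\times4$ block of $\Sigma_\Omega$ between sites $x$ and $x+h$ is a matrix $s_h$ independent of $x$. It has norm at most $6M^2$ and vanishes for $|h|_1>2$. Hence
$$\Phi_\xi^*\Sigma_\Omega\Phi_\xi=\sum_h\Big(1-\frac{|h_1|}\ell\Big)\Big(1-\frac{|h_2|}\ell\Big)s_he^{\mathrm i\xi\cdot h/M}=\sigma(\tilde\xi)+O(\epsilon),$$
where $\tilde\xi_j=M\sin(\xi_j/M)$.

For each $a$, choose a site $x_a$ that meets its support. Let $A(\xi)$ be the matrix with rows $e^{-\mathrm i\xi\cdot x_a/M}a^T\Phi_\xi$. By (3) and $|\tilde\xi|\le|\xi|$,
$$A(\xi)^*A(\xi)=\Phi_\xi^*\hat\Sigma\Phi_\xi=\sigma(\tilde\xi)+O\big(\epsilon(1+|\xi|^2)\big).\tag{A.3}$$
In particular, $\|A(\xi)\|=O(1+|\xi|)$ on all of $\mathbb R^2$.

Two sites that meet the support of the same $a$ have $\ell^1$-distance at most $(2r_*+2)/m\le3\epsilon M$. So $A$ is a finite exponential sum whose frequencies have length at most $\rho=3\epsilon$. Fix a Schwartz function $\chi$ with $\int\chi(z)e^{-\mathrm i\omega\cdot z}dz=1$ for $|\omega|\le1$. Then $A(\xi)=\int A(\xi-z/\rho)\chi(z)\,dz$, and integration by parts gives
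$$\partial_j\partial_kA(\xi)=\rho^2\int A(\xi-z/\rho)\,\partial_j\partial_k\chi(z)\,dz .$$
By the linear growth of $A$, the right side is $O(\rho)$ for $|\xi|\le1$.

Let $L$ be the affine Taylor polynomial of $A$ at zero. On the unit disc, $A=L+O(\epsilon)$ and $|\tilde\xi-\xi|\le M^{-2}\le\epsilon$. By (A.3), $L^*L=\sigma+O(\epsilon)$ there. For a small enough absolute $\epsilon$, this contradicts Lemma 3.4. ∎

In the next two proofs we take $c\le\epsilon/10$, so that the model is $r_*$-local. A patch has diameter $O(v\sqrt\kappa)$, and $r_*=O(v\sqrt\kappa)$. For $n\ge Cv\sqrt\kappa$, we may therefore fix
$$k\ge\frac{cN}{v^2\kappa}\tag{A.4}$$
patches at distance greater than $5r_*$ from one another and from the boundary of the grid.

**Proof of Theorem 5.2.** If the norm in (i) were at most $\epsilon$, then $-\epsilon\Sigma\preceq\mathrm{Cov}(\hat X)-\Sigma\preceq\epsilon\Sigma$. Restricting to a patch contradicts Lemma 3.2(ii) and Proposition 5.1.

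For (ii), fix a patch $\Omega$, and let $b=|\Omega|=O(\kappa)$ and $X\sim p$. Let $\tau$ clip a number to $[-T,T]$, and apply it to vectors entrywise. Since $|x-\tau(x)|\le|x|^7/T^6$ and $\mathrm{Var}(X_i)\le\sqrt\kappa$, clipping changes each covariance entry of $X$ by $O(\kappa^2/T^6)$. Choose $T=C\sqrt\kappa$ so that this change is at most $\epsilon/(2b)$.

The vector $\tau(\hat X)$ is a bounded $r_*$-local generator. By Proposition 5.1, its covariance on $\Omega$ is more than $\epsilon$ from $\Sigma_\Omega$ in operator norm. Hence for some $i,j\in\Omega$,
$$\big|\mathrm{Cov}(\tau(\hat X))_{ij}-\mathrm{Cov}(\tau(X))_{ij}\big|\ge\frac{\epsilon}{2b}.$$
The functions $\tau(x_i)/T$, $\tau(x_j)/T$ and their product take values in $[-1,1]$. For at least one of them, the means under $p$ and $\hat p$ differ by at least
$$\gamma=\frac{\epsilon}{6bT^2}\ge c\kappa^{-2}.$$

Choose such a function in each patch, with its sign fixed so that its mean is larger under $\hat p$. By the spacing of the patches, these $k$ statistics are independent under both distributions. Threshold their sum midway between its two means. By Hoeffding's inequality, each error probability is at most $e^{-k\gamma^2/8}$. Together with (A.4), this proves (ii). ∎

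**Proof of Theorem 5.3.** Constants in this proof may depend on $v,\kappa,\Lambda$, but not on $n$, $F$ or the patch. For a patch $\Omega$, let $\Omega'$ and $\Omega''$ be its $r_*$- and $2r_*$-neighborhoods. All these configurations are translates of one another. Under $p$, the vectors $x_{\Omega''}$ for different patches are independent and identically distributed.

*Step 1: a signed expectation.* By Lemma 3.3, $S_\Omega$ is $\Sigma_\Omega$ conjugated by a diagonal sign matrix. Proposition 5.1 gives $S_\Omega\notin\mathcal C_{r_*}(\Omega)$. Call $T\subset\Omega$ *small* if it lies in a ball of radius $r_*$. Separation from the closed cone gives a symmetric $W$ with
$$\mathrm{tr}(WS_\Omega)=-1,\qquad W_T\succeq0\quad\text{for every small }T .$$
Let $U_T\sim\mathcal N(0,W_T)$, extended by zero. Define numbers $c_T$ on the small sets, including the empty set, by downward recursion from $\sum_{T\supset T'}c_T=1$ for every small $T'$. Put
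$$\tilde{\mathbb E}f=\sum_{T\text{ small}}c_T\,\mathbb Ef(U_T).$$
If $f$ has polynomial growth and depends only on the coordinates in a small set $T_0$, then
$$\tilde{\mathbb E}f=\mathbb Ef(U_{T_0}).\tag{A.5}$$
To see this, note that $\mathbb Ef(U_T)=\mathbb Ef(U_{T\cap T_0})$. By Möbius inversion on the subsets of $T_0$, this equals $\sum_{T'\subset T\cap T_0}\mu(T')$ for some function $\mu$. Summing against $c_T$ gives $\sum_{T'\subset T_0}\mu(T')=\mathbb Ef(U_{T_0})$.

*Step 2: the likelihood ratio.* By the change of variables formula for bi-Lipschitz maps, for almost every $x$,
$$\lambda(x):=\log\frac{p_F(x)}{p(x)}=\tfrac12x^TSx-\tfrac12|F(x)|^2+\log|\det\nabla F(x)|+\text{const}.$$
For $u$ supported in $\Omega$, define
$$g(x,u)=u^TSx+\tfrac12u^TSu-\tfrac12\sum_{i\in\Omega'}\big(F_i(x+u)^2-F_i(x)^2\big).$$
This depends on $x$ only through $x_{\Omega''}$. The Jacobians at $x$ and $x+u$ differ only in the rows $\Omega'$. So $\nabla F(x+u)\nabla F(x)^{-1}$ has at most $|\Omega'|$ eigenvalues different from one, each with modulus in $[\Lambda^{-2},\Lambda^2]$. Therefore, for each $u$ and almost every $x$,
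$$|\lambda(x+u)-\lambda(x)-g(x,u)|\le D:=2|\Omega'|\log\Lambda .\tag{A.6}$$

*Step 3: a statistic for each patch.* Let $\alpha=p(|x_{\Omega''}|\le1)$. Choose a constant $a>\Lambda$ such that a standard normal vector in $\mathbb R^{\Omega'}$ has length at least $a-\Lambda$ with probability at most $\alpha/2$. There are two cases.

*Case 1: $|F(0)_{\Omega'}|>a$.* Put
$$\zeta(x)=\alpha/2-\mathbf 1\{|F(x)_{\Omega'}|\ge a-\Lambda\}.$$
By locality and the Lipschitz bound, the indicator equals one when $|x_{\Omega''}|\le1$. Thus $\mathbb E_p\zeta\le-\alpha/2$. Under $p_F$, the vector $F(x)$ is standard normal, so the statistics of all Case 1 patches are independent and have nonnegative means.

*Case 2: $|F(0)_{\Omega'}|\le a$.* Since $r_*\ge v$, each nonzero term $S_{ij}u_iu_j$ depends on a small set. So does each $F_i(u)^2$, and this function is nonnegative. By (A.5),
$$\tilde{\mathbb E}\,g(0,t\,\cdot)\le\tfrac12(a^2-t^2).$$
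Choose a constant $t$ with $\frac12(t^2-a^2)\ge(D+3)\sum_T|c_T|$. Then $\mathbb E|g(0,tU_T)|\ge D+3$ for some $T$.

We have $|g(0,u)|\le C(1+|u|^2)$. So there is a constant $\rho$ such that, for every $T$, the event $|tU_T|>\rho$ contributes less than one to this expectation. Hence some $u$ supported in $\Omega$ satisfies $|u|\le\rho$ and $|g(0,u)|\ge D+2$. Fix this $u$, and let $s\in\{\pm1\}$ be the sign of $g(0,u)$.

The Lipschitz bound gives $|g(x,u)-g(0,u)|\le C|x_{\Omega''}|$ when $|x_{\Omega''}|\le1$. By (A.6), there is a constant $\rho'>0$ such that
$$s\big(\lambda(x+u)-\lambda(x)\big)\ge1\qquad\text{for almost every }x\in A:=\{|x_{\Omega''}|\le\rho'\}.\tag{A.7}$$
Put
$$\zeta(x)=s\Big(\mathbf 1_A(x-u)\,\frac{p(x-u)}{p(x)}-e^s\,\mathbf 1_A(x)\Big).$$
Since $p(x-u)/p(x)=\exp(u^TSx-\frac12u^TSu)$, this statistic is bounded by a constant and depends only on $x_{\Omega''}$. Its mean under $p$ is
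$$s(1-e^s)\,p(A)\le-p(A)/2 .$$
For any bounded $h\ge0$ that depends only on the coordinates outside $\Omega$, a translation and (A.7) give
$$\mathbb E_{p_F}[h\zeta]=s\int_Ah(x)\big(e^{\lambda(x+u)}-e^{s+\lambda(x)}\big)p(x)\,dx\ge0 .$$
Thus under $p_F$, $\zeta$ has nonnegative conditional mean given the statistics of all other patches.

*Step 4: amplification.* Keep only the $k'\ge k/2$ patches of the more frequent case. Their statistics are uniformly bounded. Under $p$ they are independent with means at most $-\gamma$, for a constant $\gamma>0$. Under $p_F$ their partial sums form a submartingale.

Let $\mathcal E$ be the event that their sum is at most $-k'\gamma/2$. The Azuma–Hoeffding inequality and (A.4) give a constant $\eta>0$ with
$$p(\mathcal E)\ge1-e^{-2\eta N},\qquad p_F(\mathcal E)\le e^{-2\eta N}.$$
This proves the total variation bound. By data processing,
$$\mathrm{KL}(p\|p_F)\ge2\eta N\,p(\mathcal E)-\log2,$$
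which is at least $\eta N$ for large $n$. ∎

**Proof of Theorem 5.4.** Fix an integer $k>8r$, and let $\mathbb G$ be the additive group of $k\times k$ matrices over $\mathbb F_2$. Write $T_X$ for translation by $X$ on $\mathbb R^{\mathbb G}$. With $a,a',b$ independent and uniform in $\mathbb F_2^k$, define the commuting symmetric operators
$$\Pi_a=\mathbb E_bT_{ab^T},\qquad A=\mathbb E_a\Pi_a,\qquad P_{a,a'}=(I-\Pi_a)(I-\Pi_{a'}-\Pi_{a+a'}).$$
On the character $X\mapsto(-1)^{\mathrm{tr}(Y^TX)}$, the operator $\Pi_a$ has eigenvalue $\mathbf 1\{Y^Ta=0\}$ and $A$ has eigenvalue $2^{-\mathrm{rank}\,Y}$. If $Y^Ta\ne0$, then at most one of $a'$ and $a+a'$ lies in $\ker Y^T$. So each $P_{a,a'}$ is a projection. Moreover,
$$\mathbb E_{a,a'}P_{a,a'}=(I-A)(I-2A).$$

Choose real symmetric, pairwise anticommuting matrices $\gamma_{a,a'}$ with $\gamma_{a,a'}^2=I$, for instance by the Jordan–Wigner construction. Let $q$ be their size, and put
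$$G=\sqrt8\,2^{-k}\sum_{a,a'}P_{a,a'}\otimes\gamma_{a,a'},\qquad B=(3I-4A)\otimes I_q .$$
Then $B$ and $G$ commute, and $G^2=8(I-A)(I-2A)\otimes I_q=B^2-I$. Hence $\tilde\Sigma=B+G$ has inverse $B-G$. Both matrices connect $X$ and $X'$ only if $\mathrm{rank}(X-X')\le2$. On constant functions, $A=I$ and $P_{a,a'}=0$, so $\tilde\Sigma$ has the eigenvalue $-1$.

Let $T$ be translation by the identity matrix $I_k$, and let $\Sigma$ be the restriction of $\tilde\Sigma$ to the odd subspace $\{f:Tf=-f\}$. This subspace involves only characters with $\mathrm{tr}\,Y=1$, and on these $0<A\le1/2$. Every eigenvalue $\lambda$ of $\Sigma$ therefore satisfies $2\le\lambda+\lambda^{-1}\le6$. So $\lambda>0$ and $\lambda^{\pm1}\le3+\sqrt8<\sqrt{34}$.

The nodes of the graph are the pairs $(\{X,X+I_k\},j)$ with $j\in[q]$. After choosing a representative $X$ of each pair, they index the orthonormal basis $(e_{X,j}-e_{X+I_k,j})/\sqrt2$ of the odd subspace. Join two nodes if they have representatives whose difference has rank at most two. The graph is connected, and $\Sigma$ satisfies Assumption 1 with $v=1$ and $\kappa=34$.

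Suppose that $\Sigma\in\mathcal C_r$. Each vector in its decomposition has the form $(w-Tw)/\sqrt2$, where $w$ is supported within rank distance $2r$ of some matrix. Put
$$E=\sum_w\big(ww^T+(Tw)(Tw)^T\big)-\tilde\Sigma .$$
The symmetric matrix $E$ commutes with $T$, and its quadratic form vanishes on the odd subspace. Hence $E=ET$, so its $q\times q$ blocks satisfy $E_{X,X'}=E_{X,X'+I_k}$.

A block of $E$ can be nonzero only if its indices are within rank distance $4r$. Since $\mathrm{rank}\,I_k>8r$, this cannot hold for both $(X,X')$ and $(X,X'+I_k)$. Thus $E=0$ and $\tilde\Sigma\succeq0$, which contradicts the eigenvalue $-1$. So $\Sigma\notin\mathcal C_r$, and Lemma 3.2(ii) completes the proof. ∎
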